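# Recovering the distribution of risk aversion and patience from dropout rates in one-armed bandit problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Each member of a large population faces a one-armed bandit problem. The certain arm pays $c$ per period, and the random arm pays one of finitely many amounts, with unknown probabilities. Each agent maximizes expected discounted utility, with his own utility function, discount factor and prior. An observer sees only dropout rates: for each $c$ and each record of payoffs, the fraction of agents who leave the random arm.

We show that, when the utility functions belong to a family ranked by risk aversion, *these rates determine the joint distribution of risk aversion and of the discount factor*. The priors are nonparametric, differ between agents, and may be correlated in any way with preferences. We assume smooth utilities, positive prior densities whose logarithms have Hölder gradients, and discount factors bounded away from one, with bounds uniform over the population. The agents' characteristics are independent of $c$ and of the payoffs drawn.

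Chancelier, De Lara and de Palma [3] proved that, of two agents with the same beliefs and the same discount factor, the more risk averse leaves the random arm no later than the other. To read risk aversion from behavior, one must remove the words "the same". A student who leaves university early may be risk averse, but he may also be pessimistic or impatient. Keller, Novák and Willems [15] warn, for a different reason, against inferring risk preferences from bandit choices. Empirical learning models usually fix the discount factor and take parametric priors [6, 7].

General results on this inference are mostly negative. In dynamic discrete choice, even a common discount factor is not identified without further restrictions [16, 20], and stopping times may say nothing about time preference [11]. Exclusion restrictions confine a common discount factor to a finite set when beliefs are known [2]. With unobserved heterogeneity, one can recover choice probabilities for finitely many types or for a scalar hidden state [12, 13], or the distribution of a scalar stopping threshold [1]. Closest to our question, Chiappori, Salanié, Salanié and Gandhi [5] recover ranked risk preferences from aggregate choices, in a static problem with common beliefs. We borrow their use of the ranking. Chen and Urgun [4] derive bandit models from the complete preferences of one individual, and the inverse Bayesian bandit problem is raised as an extension in [18]. We know of no earlier result that recovers a distribution of discount factors when beliefs are heterogeneous and nonparametric.

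There are two difficulties. First, no individual strategy is observed, since each agent is seen at one value of $c$ and along one record. Second, patience closely imitates optimism. The imitation is exact for two-point priors. With two payoffs, it also holds to first order within our class of priors (Proposition 5).

We separate the two as follows. After $n$ draws, a posterior mean varies smoothly with the data over distances smaller than $\sqrt n$. A patient agent also plans when to quit, and his plan changes abruptly when the observed frequencies cross a rational point. This puts a kink in his reservation payoff. The kinks of different agents lie at nearly the same place, so they survive averaging. A finite difference of high order removes the beliefs and leaves a power series in the discount factor.

This formula is Theorem 1 (Section 2). In Section 3 we deduce the main result, Theorem 3. Theorem 4 replaces the ranking by analyticity of the utilities and a genericity condition.

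## 2 Reservation payoffs and discounting in a one-armed bandit problem

The random arm pays one of the amounts $x_1<\dots<x_d$, where $d\ge2$. Their probabilities form an unknown point $\theta$ of the open simplex $\Theta$, whose vertices are $e_1,\dots,e_d$. Under $\mathbb P_\theta$, the draws $X_1,X_2,\dots$ are independent with law $\theta$. We use $\theta_2,\dots,\theta_d$ as coordinates, so that $\partial_i$ is the derivative in the direction $e_i-e_1$.

A *type* $(U,p,\rho)$ consists of a continuous, strictly increasing utility function on $[x_1,x_d]$, a prior density on $\Theta$, and a discount factor in $[0,1)$. We normalize $U(x_1)=0$ and $U(x_d)=1$, and we put
$$u=(U(x_1),\dots,U(x_d)),\qquad \chi_U(\theta)=U^{-1}(u\cdot\theta),\qquad Y_t=U(X_1)+\dots+U(X_t).$$
Thus $\chi_U(\theta)$ is the certainty equivalent of the lottery $\theta$.

A *population* is a Borel probability $\mathbf P$ on types, with expectation $\mathbf E$. It is *regular* if the following conditions hold, with constants common to all its types.

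- **(A1)** $\rho\le\bar\rho$, for some $\bar\rho\in(0,1)$.
- **(A2)** $U^{-1}$ is $C^\infty$ on $[0,1]$, its first derivative is positive, and each of its derivatives is bounded.
- **(A3)** For some $\alpha\in(0,1]$, on each compact subset of $\Theta$, the functions $\log p$ and $\nabla\log p$ are bounded and $\nabla\log p$ is $\alpha$-Hölder.

For instance, (A3) allows arbitrary mixtures of Dirichlet priors whose parameters lie in a compact subset of $(0,\infty)^d$.

The state of the random arm is the vector $h\in\mathbb N^d$ that counts the payoffs received. Write $|h|=\sum_lh_l$ and $\theta^h=\prod_l\theta_l^{h_l}$. For a positive integrable function $q$ on $\Theta$ and a stopping time $\tau\ge1$ of the draws, let
$$m_q(h)=\frac{\int (u\cdot\theta)\,\theta^hq(\theta)\,d\theta}{\int\theta^hq(\theta)\,d\theta},\qquad T_\tau(\theta)=\mathbb E_\theta\sum_{t=0}^{\tau-1}\rho^t .$$
By conditioning on $\theta$, the Gittins index [9] and the *reservation payoff* are
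$$G(h)=\sup_{\tau\ge1}m_{pT_\tau}(h),\qquad w(h)=U^{-1}(G(h)).\tag{1}$$
The agent selects the random arm when $c<w(h)$. Otherwise he selects the certain arm for ever. Finally, define
$$Z_{u,\theta}(\rho)=\sum_{t\ge1}\rho^t\,\mathbb P_\theta(Y_t=t\,u\cdot\theta).\tag{2}$$

**Theorem 1** *Consider a regular population, a rational point $\theta\in\Theta$, an index $i\ge2$ and a polynomial $\psi$. Fix an integer $M\ge4/\alpha$, and put*
$$W_n=\lfloor n^{1/2-\alpha/4}\rfloor,\qquad h_{n,j}=n\theta+jW_n(e_i-e_1).$$
*Then, as $n\to\infty$ with $n\theta\in\mathbb N^d$,*
$$\frac{n^2}{W_n}\sum_{j=-M}^{M}(-1)^{j+1}\binom{2M}{M+j}\,\mathbf E\big[\psi(w(h_{n,j}))\big]\;\longrightarrow\;\binom{2M-2}{M-1}\,\mathbf E\big[\partial_i(\psi\circ\chi_U)(\theta)\,Z_{u,\theta}(\rho)\big].\tag{3}$$

The left side uses only the distribution of reservation payoffs at each state separately. The right side does not involve the priors.

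**Proof.** For a function $g$ on $\Theta$, let $Dg(\theta)$ be its derivative in the direction $\big(\theta_l(u_l-u\cdot\theta)\big)_{l\le d}$, which is tangent to $\Theta$. In the first two steps, $\theta$ is a variable.

*Step 1: posterior means.* Let $q$ range over a family of positive functions that have bounded integrals and satisfy (A3). Let $g$ range over a family that is bounded on $\Theta$ and bounded in $C^3$ on each compact set. Let $h$ be a real vector such that $n=|h|$ is large and $f=h/n$ lies in a fixed compact subset of $\Theta$. Write $\mathrm{Cov}_q$ for covariance under the probability proportional to $\theta^hq(\theta)\,d\theta$. We claim that, uniformly in $q,g,u,f$,
$$m_q(h)=u\cdot f+\tfrac1n\big(D\log q(f)+\beta_u(f)\big)+O(n^{-1-\alpha/2}),\tag{4}$$
$$\mathrm{Cov}_q(u\cdot\theta,g)=\tfrac1n Dg(f)+O(n^{-(3+\alpha)/2}),\tag{5}$$
$$\frac{d^j}{ds^j}\,m_q\big(h+s(e_i-e_1)\big)\Big|_{s=0}=O(n^{-j/2})\quad\text{for each }j\ge1,\tag{6}$$
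where $\beta_u(f)=\sum_l(u_l-u\cdot f)$.

We use Laplace's method. Put $\xi=\sqrt n(\theta-f)$ and write $\theta^h=f^he^{-nI(\theta)}$, where
$$I(\theta)=\sum_lf_l\log(f_l/\theta_l)\ge|\theta-f|^2/2.$$
For each $j$, the integral of $(1+I)^je^{-nI}q$ over $\{|\xi|>\log n\}$ is $O(e^{-(\log n)^2/4})$, which is smaller than any power of $n$. On $\{|\xi|\le\log n\}$, Taylor's formula gives
$$e^{-nI(\theta)}\frac{q(\theta)}{q(f)}=e^{-\frac12\sum_l\xi_l^2/f_l}\Big[1+\frac1{\sqrt n}\Big(\nabla\log q(f)\cdot\xi+\sum_l\frac{\xi_l^3}{3f_l^2}\Big)+O\Big(\frac{1+|\xi|^6}{n^{(1+\alpha)/2}}\Big)\Big].$$
On the hyperplane $\sum_l\xi_l=0$, the Gaussian factor has covariance $V=\mathrm{diag}(f)-ff^\top$, and $Vu$ is the direction that defines $D$. The term of order $n^{-1/2}$ is odd in $\xi$. Hence the moments of $\xi$ of odd degree are $O(n^{-1/2})$, and those of even degree are Gaussian up to $O(n^{-(1+\alpha)/2})$.

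The first moment gives (4) with a function $\beta_u$ that does not depend on $q$. Its value follows from the case $q=1$, where $m_q(h)=(u\cdot h+\sum_lu_l)/(n+d)$.

For (5), expand $g$ to second order at $f$. The linear term contributes $Dg(f)/n+O(n^{-(3+\alpha)/2})$. The quadratic term contributes $O(n^{-2})$, by the bound on odd moments, and the remainder also contributes $O(n^{-2})$.

The derivative in (6) is the joint cumulant of $u\cdot\theta$ and $j$ copies of $\ell(\theta)-\ell(f)$, where $\ell=\log(\theta_i/\theta_1)$. The function $\ell$ is smooth near $f$, and $|\ell|\le C(1+I)$ everywhere. So the $L^{j+1}$ norm of $\ell(\theta)-\ell(f)$ is $O(n^{-1/2})$, which proves (6).

*Step 2: the value of waiting.* We have $1\le T_\tau\le(1-\bar\rho)^{-1}$. Moreover, $\mathbb P_\theta(\tau>t)$ is a sum of monomials $\theta^y$ with $|y|=t$. On a compact set, the derivatives of order $j$ of such a monomial are at most $C_jt^j\theta^y$ in absolute value. Hence the functions $\log T_\tau$ may serve as $g$ in Step 1, and the functions $pT_\tau$ as $q$, uniformly over $\tau$ and over types.

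Put $B(\theta)=\sup_\tau D\log T_\tau(\theta)$. This function depends on the type only through $(u,\rho)$. By (1) and (4),
$$G(h)=u\cdot f+\tfrac1n\big(D\log p+\beta_u+B\big)(f)+O(n^{-1-\alpha/2}).\tag{7}$$
Thus $B/n$ is the leading term of the learning component of the index [10]. We compute it by fluctuation theory, as is done for Lévy arms in [14].

Let $\tau_\mu=\inf\{t\ge1:Y_t\le t\mu\}$ and $\bar Y_t=Y_t-t\,u\cdot\theta$. Since $D\theta^y=(u\cdot y-|y|\,u\cdot\theta)\theta^y$, we have $DT_\tau(\theta)=\mathbb E_\theta\sum_{t<\tau}\rho^t\bar Y_t$. The function
$$Q(z)=\sup_{\tau\ge1}\mathbb E_\theta\sum_{t<\tau}\rho^t\big(z+\bar Y_t-B(\theta)\big)$$
is strictly increasing, and $Q(0)=0$ by the definition of $B$. In the discounted stopping problem that defines $Q(0)$, it is optimal to stop at the first $t\ge1$ with $Q(\bar Y_t)\le0$, that is, with $\bar Y_t\le0$. Therefore $\tau_{u\cdot\theta}$ attains the supremum $B(\theta)$.

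The Sparre Andersen identity [8, Section XII.7] states that
$$\log T_{\tau_\mu}(\theta)=\sum_{t\ge1}\frac{\rho^t}{t}\,\mathbb P_\theta(Y_t>t\mu).$$
Differentiating term by term with $\mu$ fixed, we obtain
$$D\log T_{\tau_\mu}(\theta)=\sum_{t\ge1}\frac{\rho^t}t\,\mathbb E_\theta\big[\bar Y_t\,;\,Y_t>t\mu\big],\qquad B(\theta)=\sum_{t\ge1}\frac{\rho^t}t\,\mathbb E_\theta\big[\bar Y_t^+\big].\tag{8}$$

*Step 3: the kink.* Now let $\theta$ be the rational point of the statement. Put $\mu=u\cdot\theta$, $\theta_\eta=\theta+\eta(e_i-e_1)$, and
$$b(\eta)=B(\theta_\eta)-D\log T_{\tau_\mu}(\theta_\eta).$$
Let $J_\eta$ be the interval between $\mu$ and $\mu+\eta u_i$, open on the left and closed on the right. By (8),
$$b(\eta)=\sum_{t\ge1}\rho^t\,\mathbb E_{\theta_\eta}\big[\,|Y_t/t-\mu-\eta u_i|\,;\ Y_t/t\in J_\eta\big].$$
The term of index $t$ is at most $\rho^t|\eta|$. For fixed $t$, the variable $Y_t/t$ takes finitely many values. So, for small $\eta$, the only value that can lie in $J_\eta$ is $\mu$, and $\mu\in J_\eta$ exactly when $\eta<0$. Writing $\eta^-=\max(-\eta,0)$, we get for every type
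$$0\le b(\eta)\le\frac{|\eta|}{1-\bar\rho},\qquad b(\eta)=u_i\,Z_{u,\theta}(\rho)\,\eta^-+o(|\eta|).\tag{9}$$

Let $q=pT_{\tau_\mu}$ and $g=\log(T_\tau/T_{\tau_\mu})$. We have
$$m_{pT_\tau}(h)-m_q(h)=\int_0^1\mathrm{Cov}_{qe^{sg}}(u\cdot\theta,g)\,ds .$$
Apply (5) and take the supremum over $\tau$. Uniformly over types,
$$G(h_{n,j})=m_q(h_{n,j})+\tfrac1n\,b(jW_n/n)+O(n^{-(3+\alpha)/2}).$$
The error is $o(W_n/n^2)$. Put $\Psi=\psi\circ U^{-1}$. By (A2), (4) and (9),
$$\frac{n^2}{W_n}\Big[\Psi(G(h_{n,j}))-\Psi(m_q(h_{n,j}))\Big]\longrightarrow u_i\Psi'(\mu)\,Z_{u,\theta}(\rho)\,j^-\tag{10}$$
for every type, and the left side is bounded uniformly over types and large $n$.

Let $\delta^2$ be the central second difference in $j$. The sum in (3) applies $-(-\delta^2)^M$ at $j=0$. By (6) and (A2), this operator sends $\Psi(m_q(h_{n,j}))$ to a quantity that is, uniformly,
$$O(W_n^{2M}n^{-M})=O(n^{-2})=o(W_n/n^2).$$
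Since $\delta^2j^-$ is the indicator of $\{j=0\}$, the operator sends $j^-$ to $\binom{2M-2}{M-1}$. Finally, $u_i\Psi'(\mu)=\partial_i(\psi\circ\chi_U)(\theta)$. Formula (3) follows from (10) by dominated convergence. □

## 3 Risk aversion, patience and dropout rates

Reservation payoffs are not observed, and an agent who has left the random arm reveals nothing more. Given a record of $n$ payoffs, let $h^{(t)}$ count its first $t$ entries. The *survival function* of a population assigns to this record and to each $c\in[x_1,x_d]$ the number
$$\mathbf P\Big(\min_{0\le t\le n}w(h^{(t)})>c\Big).$$
When types are independent of $c$ and of the draws, this number is the product of the observed continuation rates along the record. We call two populations *indistinguishable* if they have the same survival function.

Given two regular populations, we take $\alpha$ and $\bar\rho$ common to both. Let $\lambda$ be the infimum, over their types, of the prior probability $\int\theta_d\,p\,d\theta$ of the best payoff. It is positive by (A3). Put
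$$\mathcal O=\{\theta\in\Theta:\theta_1>1-\lambda\}.$$

**Proposition 2** *Consider two indistinguishable regular populations and a compact set $K\subset\mathcal O$. Then $w(h)$ has the same law in both whenever $h/|h|\in K$ and $|h|$ is large enough. Consequently, $\chi_U(\theta)$ has the same law in both for every $\theta\in\mathcal O$, and*
$$\mathbf E\big[\partial_i(\psi\circ\chi_U)(\theta)\,Z_{u,\theta}(\rho)\big]\tag{11}$$
*has the same value in both for every rational $\theta\in\mathcal O$, every $i\ge2$ and every polynomial $\psi$.*

**Proof.** Let $n=|h|$ and $f=h/n$, and arrange the payoffs counted by $h$ in decreasing order. We show that, for large $n$ and for all types, $G(h^{(t)})$ is smallest at $t=n$. The survival function along this record then gives the law of $w(h)$.

By (7), $G(h)=u\cdot f+o(1)$. Since $u\cdot f\le1-f_1$, we have $G(h)<\lambda$ for large $n$. Also $G\ge m_p$, as the choice $\tau=1$ shows. Fix $\varepsilon>0$ with $2\varepsilon<\min_K\theta_1$, and put $t^*=\lfloor(1-\varepsilon)n\rfloor$. All the payoffs after time $t^*$ equal $x_1$.

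For $t\le h_d$, only the best payoff has been received, so that
$$G(h^{(t)})\ge\frac{\int\theta_d^{\,t+1}p}{\int\theta_d^{\,t}p}\ge\int\theta_d\,p\ge\lambda>G(h).$$

For $h_d\le t\le t^*$, let $f'=h^{(t)}/t$. Running averages do not increase along the record, so $u\cdot f'\ge u\cdot f/(1-\varepsilon)\ge u\cdot f+\varepsilon\min_K\theta_d$. Moreover, $m_p(h^{(t)})=u\cdot f'+o(1)$ uniformly, even though $f'$ may lie on the boundary of $\Theta$. To see this, divide the likelihood by its value at $f'$. The ratio is at most $e^{-t\eta^2/2}$ on $\{|\theta-f'|>\eta\}$. It is at least $(1-\sigma)^t$ on the set $(1-\sigma)f'+\sigma\Theta$, whose prior mass is bounded below, for fixed $\sigma$, by (A3). It suffices to take $\sigma$ small compared with $\eta^2$ and to note that $t\ge h_d\to\infty$. Hence again $G(h^{(t)})>G(h)$.

For $t^*\le t<n$, the frequencies stay in a fixed compact subset of $\Theta$. For $q=pT_\tau$, the increment $m_q(h^{(t)}+e_1)-m_q(h^{(t)})$ equals $\mathrm{Cov}_q(u\cdot\theta,\theta_1)$ divided by the mean of $\theta_1$. Since $D\theta_1\le-\theta_1\theta_d$, formula (5) bounds this increment above by $-\kappa/n$, with $\kappa>0$ independent of $\tau$ and of the type. So $G$ decreases at each of these steps.

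The last two assertions follow from (7) and Theorem 1. □

A Borel family of utility functions is *ranked* if, of any two members, one is a concave transformation of the other [19]. The CARA and CRRA families are examples. A population is ranked if its utility functions belong to such a family.

**Theorem 3** *Consider two indistinguishable regular populations, each of which is ranked.*

1. *The pair $(\chi_U|_{\mathcal O},\rho)$ has the same law in both. In particular, so does $(u,\rho)$.*
2. *If their utility functions belong to the same ranked family, then $(U,\rho)$ has the same law in both.*
3. *For every $\theta\in\mathcal O$, the conditional mean of $D\log p(\theta)$ given $\chi_U|_{\mathcal O}$ is the same in both.*

The first assertion does not require the observer to know the family. Some restriction such as the one to $\mathcal O$ is then needed, because an agent never tries the random arm when $c$ exceeds his initial reservation payoff. The third assertion recovers, on $\mathcal O$, the average optimism of each class of risk aversion, measured by the slope of the log-prior towards better lotteries.

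**Proof.** Suppose that $U=\varphi\circ\tilde U$ with $\varphi$ concave. By Jensen's inequality, $\chi_U\le\chi_{\tilde U}$ on $\Theta$. Equality at one point forces $\varphi$ to be affine on $[0,1]$, because $\theta_1,\theta_d>0$, and then $U=\tilde U$. Thus $U\mapsto\chi_U(\theta)$ is injective on a ranked family. Its inverse is Borel by the Lusin–Souslin theorem. In particular, assertion 2 follows from assertion 1.

Write $\chi=\chi_U|_{\mathcal O}$. In a ranked population, any events of the form $\{\chi(\theta^1)\le c_1\},\dots,\{\chi(\theta^r)\le c_r\}$ are nested. So the law of $\chi$ is determined by its one-dimensional marginals, and by Proposition 2 it is the same in both populations. The function $\chi$ determines $u$, since $u_i=\partial_i\chi/\partial_d\chi$.

Let $\nu_\chi$ and $\nu'_\chi$ be the conditional laws of $\rho$ given $\chi$ in the two populations. Take $i=d$ in (11). The polynomial $\psi'$ is arbitrary, $\chi(\theta)$ determines $\chi$ almost surely, and $\partial_d\chi>0$. Therefore, for almost every $\chi$,
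$$\int Z_{u,\theta}\,d(\nu_\chi-\nu'_\chi)=0\qquad\text{for all rational }\theta\in\mathcal O.\tag{12}$$
Fix such a $\chi$, and put $a_t=\int\rho^t\,d(\nu_\chi-\nu'_\chi)$. We now choose points $\theta$ at which (12) becomes a triangular system.

The additive group $\Lambda$ generated by $u_2,\dots,u_d$ is free and nonzero, so there is a homomorphism $\phi$ from $\Lambda$ onto $\mathbb Z$. Choose $z\in\mathbb Z^d$ with $\phi(u\cdot z)=1$. Since $u_1=0$, we may arrange that $\sum_lz_l=0$. Choose also a vector $y$ of positive even integers whose sum $N$ is a power of $2$ and such that $y/N\in\mathcal O$. For large $j$, the point
$$\theta^{(j)}=\frac{jy+z}{k},\qquad k=jN,$$
belongs to $\mathcal O$.

If the equality $Y_t=t\,u\cdot\theta^{(j)}$ is possible, then $t\,u\cdot(jy+z)\in k\Lambda$. Applying $\phi$, we see that $k$ divides $t\,(j\phi(u\cdot y)+1)$. The second factor is odd and prime to $j$, so $k$ divides $t$. For $t=k$, the equality has probability at least $(k+1)^{-d}$ under $\theta^{(j)}$. Indeed, $k\theta^{(j)}$ is the most likely of at most $(k+1)^d$ count vectors. Thus (12) gives
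$$|a_k|\le(k+1)^d\sum_{m\ge2}|a_{mk}|$$
for all large multiples $k$ of $N$.

Let $A$ be the supremum of $|a_k|\bar\rho^{-k}$ over the multiples $k\ge k_0$ of $N$, where $k_0$ is itself a multiple of $N$. Then $A\le1$, and
$$A\le A\,\sup_{k\ge k_0}\frac{(k+1)^d\bar\rho^{\,k}}{1-\bar\rho}.$$
For large $k_0$, this forces $A=0$. The measure $\rho^{k_0}(\nu_\chi-\nu'_\chi)$ then annihilates all polynomials in $\rho^N$, so it is zero. Hence $\nu_\chi=\nu'_\chi$ on $(0,1)$, and also at $0$ because both are probabilities. This proves assertion 1.

Finally, for rational $\theta\in\mathcal O$, formula (7) gives
$$n\,\mathbf E\big[\psi(w(n\theta))-\psi(\chi(\theta))\big]\longrightarrow\mathbf E\big[\psi'(\chi(\theta))\,\partial_d\chi(\theta)\,(D\log p+\beta_u+B)(\theta)\big].$$
The left side is the same in both populations for large $n$. So are the terms in $\beta_u+B$, by assertion 1. The argument that gave (12) now proves assertion 3 for rational $\theta$, and bounded convergence extends it to $\mathcal O$. □

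Attitudes towards risk may differ along more than one dimension. We next remove the ranking.

**Theorem 4** *Consider two indistinguishable regular populations. Assume that, in both:*

- *the functions $U^{-1}$ extend holomorphically, with a common bound, to a common complex neighborhood of $[0,1]$;*
- *the numbers $u_2,\dots,u_d$ are almost surely linearly independent over $\mathbb Q$.*

*Then $(u,\rho)$ has the same law in both, and so does $(\chi_U(\theta),\rho)$ for every $\theta\in\Theta$.*

The second assumption is automatic for $d=2$. For $d\ge3$, it holds whenever $(u_2,\dots,u_{d-1})$ has a density.

We use the theorem on bounded moments of Mikusiński and Ryll-Nardzewski [17]. Let $0<s_1<s_2<\cdots$ have gaps bounded away from zero and satisfy $\sum1/s_k=\infty$. If $g$ is integrable on $[1,L]$ and the integrals $\int_1^Ly^{s_k}g(y)\,dy$ are bounded, then $g=0$ almost everywhere.

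**Proof.** Let $\mathbf P$ and $\mathbf P'$ be the populations. Fix $\psi$ and $i$, and define measures on $[0,\bar\rho]$ by
$$\Delta_\theta(E)=\int\mathbf 1_{\{\rho\in E\}}\,\partial_i(\psi\circ\chi_U)(\theta)\,d(\mathbf P-\mathbf P').$$
For $\theta$ in a convex complex neighborhood $\Omega$ of the closed simplex, these measures have uniformly bounded variation, and $\Delta_\theta(E)$ is holomorphic in $\theta$. Let $R\in[0,\bar\rho]$ be the least number such that they are all carried by $[0,R]$. We show that $R=0$.

Suppose that $R>0$. The functions $F_k(\theta)=\int\rho^k\,d\Delta_\theta$ satisfy $|F_k|\le CR^k$ on $\Omega$. Let $k$ be prime, and let $\theta\in\mathcal O$ satisfy $k\theta\in\mathbb N^d$. By linear independence, $Y_t=t\,u\cdot\theta$ holds exactly when the count vector is $t\theta$, which requires $k$ to divide $t$. In particular, the coefficients in (2) do not depend on $u$. As in the previous proof, (11) gives
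$$|F_k(\theta)|\le(k+1)^d\sum_{m\ge2}|F_{mk}(\theta)|\le C(k+1)^dR^{2k}.\tag{13}$$

We extend this bound between the grid points. Fix an open cube $\mathcal O'$ whose closure lies in $\mathcal O$, and $r>0$ such that $\Omega$ contains the closed polydiscs of radius $r$ centered in $\mathcal O$. Let $m=\lfloor\varepsilon k\rfloor$, with $\varepsilon$ small. Given $\theta\in\mathcal O'$, take in each coordinate $m$ consecutive multiples of $1/k$, the first two of which enclose that coordinate of $\theta$. The resulting grid lies in $\mathcal O$.

In one coordinate, the absolute values of the Lagrange interpolation coefficients sum to at most $\sum_l\binom{m-1}l\le2^m$. By Cauchy's estimate, the interpolation remainder is at most $CR^k(\varepsilon/r)^m$. Treating the coordinates in turn and using (13), we obtain
$$|F_k(\theta)|\le C\,2^{md}\big[(k+1)^dR^{2k}+R^k(\varepsilon/r)^m\big].$$
Choose $\varepsilon$ so that also $2^{\varepsilon d}R<1$ and $2^d\varepsilon<r$. Then, for some $R_1\in(0,R)$, we have $|F_k|\le CR_1^k$ on $\mathcal O'$ for all large primes $k$.

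Fix $\theta\in\mathcal O'$ and put $g(y)=\Delta_\theta((R_1y,R])$. Then
$$k\int_1^{R/R_1}y^{k-1}g(y)\,dy=\int_{(R_1,R]}\big((\rho/R_1)^k-1\big)\,d\Delta_\theta$$
is bounded over the primes $k$. The sum of their reciprocals diverges, so the theorem on bounded moments gives $g=0$ almost everywhere. Thus $\Delta_\theta$ is carried by $[0,R_1]$ for $\theta\in\mathcal O'$, and hence for all $\theta\in\Omega$ by analytic continuation. This contradicts the definition of $R$.

Now consider, for $k\ge0$,
$$\Phi_k(\theta)=\int\rho^k\,\psi(\chi_U(\theta))\,d(\mathbf P-\mathbf P').$$
For $k\ge1$, we have shown that all partial derivatives of $\Phi_k$ vanish, so $\Phi_k$ is constant on the closed simplex. Its values at $e_1$ and $e_d$ are $\psi(x_1)$ and $\psi(x_d)$ times $\int\rho^k\,d(\mathbf P-\mathbf P')$. The choice $\psi(x)=x$ shows that this last integral is zero. Hence $\Phi_k=0$ for every $\psi$. The function $\Phi_0$ vanishes on $\mathcal O$ by Proposition 2, and therefore everywhere. So the bounded pair $(\chi_U(\theta),\rho)$ has the same moments, and the same law, in both populations.

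Let $\gamma=(U^{-1})'(0)>0$. As $s\downarrow0$,
$$\frac{\chi_U(e_1+s(\theta-e_1))-x_1}{s}\longrightarrow\gamma\,u\cdot\theta .$$
Thus the polynomials $\theta\mapsto\mathbf E[\rho^k(\gamma u\cdot\theta)^j]$ agree in the two populations. Their coefficients give all the moments of the bounded vector $(\gamma u,\rho)$, and hence its law. Since $u_d=1$, the vector $\gamma u$ determines $u$. □

Our last statement shows that some assumption on the priors is necessary. It also shows that, under (A3), the first-order expansion (7) cannot reveal patience.

**Proposition 5**

1. *Suppose that an agent's prior is carried by two lotteries $\theta^-,\theta^+\in\Theta$ with $u\cdot\theta^-<u\cdot\theta^+$. For every other discount factor, some prior on the same two lotteries gives the same index at every state.*
2. *Let $d=2$. Each type $(U,p,\rho)$ of a regular population can be replaced by a myopic type $(U,\tilde p,0)$ so that the population remains regular and the index changes by $O(|h|^{-3/2})$, uniformly for $h/|h|$ in compact subsets of $\Theta$.*

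**Proof.** In the first case, (1) is the posterior mean of $u\cdot\theta$ after the prior odds on $\theta^+$ have been multiplied by $\sup_\tau T_\tau(\theta^+)/T_\tau(\theta^-)$. This positive finite factor does not depend on $h$. A change of prior odds therefore offsets any change of $\rho$.

In the second case, identify $\theta$ with $\theta_2$, so that $D=\theta(1-\theta)\,d/d\theta$. Let $H$ solve $DH=B$ with $H(1/2)=0$, and take $\tilde p$ proportional to $pe^H$. By (8), $0\le B\le\theta(1-\theta)/(1-\bar\rho)$, so $H$ is bounded. As a supremum of uniformly locally Lipschitz functions, $B$ is locally Lipschitz. Hence $\tilde p$ satisfies (A3).

The function $g=H-\log T_\tau$ has a locally Lipschitz derivative. For such a function, a first-order expansion gives (5) with error $O(n^{-3/2})$. As in Step 3 of Theorem 1,
$$m_{\tilde p}(h)-m_{pT_\tau}(h)=\tfrac1n\big(B-D\log T_\tau\big)(f)+O(n^{-3/2}).$$
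Take the infimum over $\tau$, and note that $m_{\tilde p}$ is the index of the myopic type. □

Thus, when the random arm is simply good or bad, dropout rates say nothing about the distribution of patience. In a regular ranked population, they determine it completely.

To illustrate Theorem 1, take two payoffs and $\theta=(1/2,1/2)$. Then
$$Z_{u,\theta}(\rho)=\sum_{m\ge1}\binom{2m}m\Big(\frac\rho2\Big)^{2m}=\frac1{\sqrt{1-\rho^2}}-1 .$$
For the discount factor $\rho=1/1.08$ of the numerical example in [3], this is about $1.65$. For a myopic agent it is $0$, however optimistic he may be.

These results concern identification, and they use arbitrarily long records. We have not studied estimation from finite samples, nor whether the full distribution of priors is identified.
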